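# The Error of the Bethe Permanent of a Bounded I.I.D. Matrix Fluctuates on the Scale $n^{-2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng and Vontobel observed that, for random non-negative matrices, the ratios between the permanent, the degree-2 Bethe permanent, and the Bethe permanent are nearly constant, and they asked how these ratios are distributed. We answer this question for $n\times n$ matrices whose entries are i.i.d. with a fixed, bounded, non-degenerate distribution. The logarithm of each ratio has Gaussian fluctuations of order exactly $n^{-2}$, with an explicit variance. Hence a constant multiple of the Bethe permanent estimates the permanent with relative error of order $n^{-2}$, and no multiplier computed from the histogram of the entries achieves a smaller order. A single random variable governs these fluctuations for all fixed cover degrees.

## I. Introduction

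For a non-negative $n\times n$ matrix $A=(a_{ij})$, let $\operatorname{perm}(A)\triangleq\sum_{\pi\in\mathcal S_n}\prod_i a_{i,\pi(i)}$. Its Bethe permanent [2] is

$$\operatorname{perm}_{\rm B}(A)\triangleq\max_\gamma\ \exp\sum_{i,j}\Big(\gamma_{ij}\log\frac{a_{ij}}{\gamma_{ij}}+(1-\gamma_{ij})\log(1-\gamma_{ij})\Big),\tag{1}$$

where $\gamma$ ranges over the doubly stochastic matrices supported in the support of $A$. Its degree-$M$ Bethe permanent is $\operatorname{perm}_{{\rm B},M}(A)\triangleq\langle\operatorname{perm}(A^\uparrow)\rangle^{1/M}$. Here $A^\uparrow$ has blocks $a_{ij}P^{(i,j)}$, and $\langle\cdot\rangle$ averages over independent uniform $M\times M$ permutation matrices $P^{(i,j)}$. The case $M=1$ is the permanent.

Ng and Vontobel [1] studied the factorization

$$\underbrace{\frac{\operatorname{perm}(A)}{\operatorname{perm}_{\rm B}(A)}}_{\text{①}}=\underbrace{\frac{\operatorname{perm}(A)}{\operatorname{perm}_{{\rm B},2}(A)}}_{\text{②}}\cdot\underbrace{\frac{\operatorname{perm}_{{\rm B},2}(A)}{\operatorname{perm}_{\rm B}(A)}}_{\text{③}}.$$

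For i.i.d. entries they proved that a second-moment version of ② is asymptotic to $\sqrt[4]{\pi n/e}$. Their simulations show tight concentration of ① and ② already for $n=5$, and they left the distributions of these ratios open.

We determine how far this concentration goes. Let the entries be bounded and i.i.d., with mean normalized to $1$ and variance $v>0$.

- There are constants $b,b'$ such that
$$\log\text{①}=\frac12\log\frac{2\pi n}{e}-\frac{6v+1}{12n}+\frac{b+Z_n+o_P(1)}{n^2},\tag{2}$$
$$\log\text{②}=\frac14\log\frac{\pi n}{e}-\frac{4v+1}{16n}+\frac{b'+Z_n/2+o_P(1)}{n^2}.\tag{3}$$
Here $Z_n$ is an explicit statistic with a non-degenerate Gaussian limit, and $o_P(1)$ tends to zero in probability.

- The order $n^{-2}$ is a lower bound on the error of the Bethe permanent after any correction that depends only on the histogram of the entries.

- In the quotient ③/②, both the $v/n$ term and the fluctuation cancel:
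$$\log\frac{\text{③}}{\text{②}}=\frac12\log2+\frac1{24n}+\frac{b-2b'+o_P(1)}{n^2}.\tag{4}$$
So the relation between the two factors is more sharply concentrated than either factor.

By comparison, $\log\operatorname{perm}(A)$ itself has fluctuations of order one [3].

Worst-case bounds on ① and ② appear in [4]–[6], and structural refinements in [7], [8]. Wu and Vontobel [9] found the leading term of ② for block-structured matrices. Koehler and Leung [10] expand permanents of random matrices with small mean and discuss a heuristic link to the Bethe approximation.

The closest work technically is McCullagh's determinantal approximation for permanents of doubly stochastic matrices [11]. It has relative error $O(1/n)$, and he also lists terms of the next order. We use his expansion over pairs of set partitions. To reach (2)–(4), we need a remainder of size $o(n^{-2})$, an average over graph covers, and control of the dependence created by scaling a random matrix.

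Section II introduces the graph sums in which our expansion is written. Section III states the expansion for a deterministic class of matrices. Sections IV and V apply it to all-one and i.i.d. matrices, and Section VI contains closing remarks. The longer proofs are in the appendices.

## II. Graph Sum Representation

Let $\delta\triangleq n^{-1/2}$, let $\mathbf 1$ be the all-one vector, and put $U\triangleq\mathbf 1\mathbf 1^{\mathsf T}/n$ and $\Pi\triangleq I-U$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\max}$ for the Frobenius, nuclear, and maximum-entry norms. The entrywise product $\circ$ satisfies $\|Y\circ Y'\|\le\|Y\|\|Y'\|$.

**Definition 1.** For a doubly stochastic matrix $\gamma$ with entries smaller than $1$, let

$$B\triangleq\gamma-U,\qquad Q\triangleq\gamma\circ\gamma,\qquad G\triangleq\gamma-Q,\qquad R(\gamma)\triangleq\frac{\operatorname{perm}(G)}{\prod_{i,j}(1-\gamma_{ij})}.$$

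We call $\gamma$ *$\kappa$-flat* if $\|\gamma\|_{\max}\le\kappa/n$ and $\|B\|\le\kappa\delta$.

All row and column sums of $B$ vanish. If $\gamma$ is $\kappa$-flat, those of $Q$ are at most $\kappa/n$, so $\|Q\|\le\kappa/n$.

The case $M=1$ of the following identity is due to Watanabe and Chertkov [12].

**Lemma 1.** *If $A$ is obtained from $G$ by positive row and column scalings, then*

$$\big(\operatorname{perm}_{{\rm B},M}(A)/\operatorname{perm}_{\rm B}(A)\big)^M=\langle R(\gamma^\uparrow)\rangle .$$

*Proof.* The ratio is invariant under such scalings, so take $A=G$. The sum in (1) is concave on the doubly stochastic matrices [2]. At $\gamma$, its partial derivatives on the support all equal $-2$. Thus $\gamma$ is a maximizer, and $\operatorname{perm}_{\rm B}(G)=\prod(1-\gamma_{ij})$. Finally, $G^\uparrow=\gamma^\uparrow-\gamma^\uparrow\circ\gamma^\uparrow$. ∎

Let $H$ be a bipartite multigraph with row vertices and column vertices. Its *graph sum* is

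$$t_H(Y)\triangleq\sum_{\phi:V(H)\to[n]}\ \prod_{(u,w)\in E(H)}Y_{\phi(u),\phi(w)}.$$

We also allow each edge $e$ to carry its own matrix $Y_e$. For connected $H$, Mingo and Speicher [13, Theorem 6] proved that the absolute value of this sum is at most

$$n^{\ell/2}\prod_e\|Y_e\|.\tag{5}$$

Here $\ell=2$ if $H$ has no bridge. Otherwise $\ell$ is the number of leaves in the tree of two-edge-connected components of $H$.

The weighted count of 4-cycles is a combination of four graph sums:

$$\begin{aligned}\operatorname{cyc}(Y)&\triangleq\sum_{i<i',\,j<j'}Y_{ij}Y_{i'j}Y_{i'j'}Y_{ij'}\\&=\frac14\Big[\operatorname{tr}\big((YY^{\mathsf T})^2\big)-\sum_i\Big(\sum_jY_{ij}^2\Big)^2-\sum_j\Big(\sum_iY_{ij}^2\Big)^2+\sum_{i,j}Y_{ij}^4\Big].\end{aligned}\tag{6}$$

**Definition 2.** A *monomial* is an expression $n^{-j}\prod_c t_{H_c}(B)$, where $j\ge0$ is an integer and each $H_c$ is connected with minimum degree at least $2$. If $H_c$ has $k_c$ edges, the *weight* of the monomial is $2j+\sum_c(k_c-2)$. We let $\mathcal W_w$ be the set of finite linear combinations of monomials of weight at least $w$, with coefficients independent of $n$ and $\gamma$.

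**Lemma 2.**

1. *For $\kappa$-flat $\gamma$, a monomial of weight $w$ is $O(\delta^{\min(w,5)})$.*
2. *Let $H$ have $k$ edges, $c$ components, and no isolated vertices. Suppose that each edge either carries $B$ or belongs to a bundle of at least two parallel edges carrying $\gamma$. Then the graph sum lies in $\mathcal W_{k-2c}$.*

*Proof.* Consider a connected graph with $k$ edges and minimum degree at least $2$. Each leaf component contains at least two edges, and if there are three or more leaves, their bridges are distinct. Thus $\ell\le\max(2,\lfloor k/3\rfloor)$, and (5) gives Item 1.

For Item 2, substitute $\gamma=B+U$. Choosing $U$ deletes an edge and supplies a factor $1/n$. This raises $2j+k$ by one, where $n^{-j}$ is the accumulated prefactor. A new component can appear only when a whole bundle has been deleted, so $2j+k-2c$ does not decrease overall.

Each deleted bundle supplies at least two factors $1/n$ and isolates at most two vertices. The factors $n$ from isolated vertices can therefore be absorbed into the prefactor. Terms with a vertex of degree one vanish. ∎

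## III. Graph-Cover-Based Analysis: Flat Matrices

Put

$$h_n\triangleq\frac12\log\frac{2\pi n}{e}-\frac1{12n}.$$

**Proposition 1.** *There is $\rho_1\in\mathcal W_3$ such that, for fixed $\kappa$ and uniformly over $\kappa$-flat $\gamma$,*

$$\log R(\gamma)=h_n-\frac{\|B\|_F^2}{2n}+\operatorname{cyc}(B)+\rho_1(B)+O(n^{-5/2}).$$

*Proof.* See Appendix A. ∎

A random cover of a flat matrix is flat with overwhelming probability, so Proposition 1 applies to the cover as well. After averaging, the two explicit terms that depend on $B$ are unchanged.

**Proposition 2.** *For each fixed $M\ge1$ there is $\rho_M\in\mathcal W_3$ such that, for fixed $\kappa$ and uniformly over $\kappa$-flat $\gamma$,*

$$\log\langle R(\gamma^\uparrow)\rangle=h_{Mn}-\frac{\|B\|_F^2}{2n}+\operatorname{cyc}(B)+\rho_M(B)+O(n^{-5/2}).$$

*Proof.* See Appendix B. ∎

## IV. Graph-Cover-Based Analysis: All-One Matrix

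**Corollary 1.** *For the all-one matrix $A$ and fixed $M\ge1$,*

$$\frac{\operatorname{perm}(A)}{\operatorname{perm}_{{\rm B},M}(A)}=M^{-\frac1{2M}}\Big(\frac{2\pi n}{e}\Big)^{\frac{M-1}{2M}}\exp\Big(-\frac{1-M^{-2}}{12n}+O(n^{-2})\Big).$$

*Proof.* Take $\gamma=U$ in Lemma 1 and Proposition 2. Then $B=0$ and $\rho_M(0)=O(n^{-2})$. ∎

For $M=2$, the leading term is the one found in [1].

## V. Graph-Cover-Based Analysis: I.I.D. Matrix

**Assumption 1.** The entries of $A$ are i.i.d. copies of a bounded non-negative random variable $a$. Its distribution does not depend on $n$ and has mean $1$ and variance $v>0$.

Atoms at zero are allowed. The proof shows that $\operatorname{perm}(A)>0$ with probability tending to one, and the ratios may be defined arbitrarily otherwise. Let $X_{ij}\triangleq a_{ij}-1$ and

$$Z_n\triangleq\frac{\operatorname{cyc}(X)}{n^2}-\frac1{2n}\sum_{i,j}\big(X_{ij}^2-2vX_{ij}-v\big),\qquad \sigma^2\triangleq\frac{v^4+\operatorname{Var}(X_{11}^2-2vX_{11})}{4}.$$

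**Theorem 1.** *Under Assumption 1, for each fixed $M\ge1$ there is a constant $b_M$, depending on the distribution of $a$, such that*

$$M\log\frac{\operatorname{perm}_{{\rm B},M}(A)}{\operatorname{perm}_{\rm B}(A)}=\frac12\log\frac{2\pi Mn}{e}-\frac v{2n}-\frac1{12Mn}+\frac{b_M+Z_n+o_P(1)}{n^2}.$$

*Moreover, $Z_n$ converges in distribution to $\mathcal N(0,\sigma^2)$.*

*Proof.* See Appendix C. An outline follows. ∎

- With probability tending to one, $A$ is a scaling of $\gamma-\gamma\circ\gamma$ for a flat $\gamma$.
- The remainder $n^2\rho_M(B)$ converges in probability to a constant.
- The terms $\operatorname{cyc}(B)$ and $-\|B\|_F^2/(2n)$ produce the two summands of $Z_n$.
- The method of moments gives the Gaussian limit.

The cases $M=1,2$ give (2)–(4). For the uniform distribution used in the simulations of [1], normalizing the mean gives $v=1/3$ and $\sigma^2=101/1620$.

Since $\sigma^2\ge v^4/4$, no distribution satisfying Assumption 1 concentrates on a smaller scale. The next theorem states this as a bound on estimators.

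**Theorem 2.** *Under Assumption 1, let*

$$\varepsilon_n\triangleq\left|\frac{\operatorname{perm}(A)}{\alpha_n\operatorname{perm}_{\rm B}(A)}-1\right|.$$

1. *For every deterministic sequence $\alpha_n>0$ and every $t>0$,*
$$\limsup_{n\to\infty}\Pr(\varepsilon_n\le t/n^2)\le\Pr\big(|\mathcal N(0,\sigma^2)|\le t\big).$$
*One sequence attains this bound as a limit for all $t$. The same holds for $\operatorname{perm}_{{\rm B},M}$ with fixed $M\ge2$, with $\sigma$ replaced by $(1-1/M)\sigma$.*

2. *Let $\alpha_n=\alpha_n(A)>0$ be measurable and invariant under all rearrangements of the $n^2$ entries. Then, for all sufficiently large $n$,*
$$\Pr\Big(\varepsilon_n>\frac{v^2}{5n^2}\Big)\ge\frac1{100}.$$

*Proof.* See Appendix D. ∎

## VI. Conclusion

- Under Assumption 1, the distribution of the entries first affects ①, ②, and ③ at relative order $1/n$. The particular realization first affects them at order $1/n^2$.

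- Degree two already captures the leading fluctuation of the Bethe error. Every fixed degree $M\ge2$ gives the same variable $Z_n$, multiplied by $1-1/M$.

- Our proof requires bounded entries and fixed $M$. The formula for $\sigma^2$ makes sense whenever the fourth moment is finite, but we have not proved Theorem 1 in that generality.

## Appendix A: Proof of Proposition 1

Let $W\triangleq G-U=B-Q$. Let $m_k$ be the total $W$-weight of the matchings with $k$ edges. Expanding the permanent gives

$$F(z)\triangleq\frac{n^n}{n!}\operatorname{perm}(U+zW)=\sum_{k=0}^n\beta_km_kz^k,\qquad\beta_k\triangleq\prod_{l=0}^{k-1}\Big(1-\frac ln\Big)^{-1}.$$

### A. Connected terms

For a set partition $\pi$ of $[k]$, let $\mu(\pi)\triangleq\prod_{S\in\pi}(-1)^{|S|-1}(|S|-1)!$. A pair $\pi,\pi'$ defines a bipartite multigraph $H(\pi,\pi')$ whose vertices are the blocks and whose edges are the elements of $[k]$. Möbius inversion and the exponential formula give, as formal power series,

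$$\sum_km_kz^k=\exp\sum_{k\ge1}c_kz^k,\qquad c_k=\frac1{k!}\sum_{H(\pi,\pi')\text{ connected}}\mu(\pi)\mu(\pi')\,t_{H(\pi,\pi')}(W).\tag{7}$$

By Lemma 2, $c_k\in\mathcal W_{k-2}$.

We need a bound that is uniform in $k\ge7$. On an edge with an endpoint of degree one, replace $W$ by $WU$ or $UW$, according to the side of that endpoint. The graph sum is unchanged, and the norm on this edge drops from $O(\delta)$ to $O(\delta^2)$. This cancels the factor $\sqrt n$ contributed by that leaf in (5). There are at most $\max(2,\lfloor k/3\rfloor)$ other leaves. Since $\sum_\pi|\mu(\pi)|=k!$,

$$|c_k|\le k!\,C^k\delta^{\,k-\max(2,\lfloor k/3\rfloor)}.$$

With $K\triangleq\lceil\log n\rceil$, it follows that

$$\sum_{k=7}^K|c_k|e^{4k}=O(\delta^5).\tag{8}$$

### B. Truncation

We claim that $F(z)=O(1)$ on the circle $|z|=e^4$. Put $\tau\triangleq2e^4\kappa\delta$ and $D\triangleq U+\tau\Pi$, and let

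$$T\triangleq D^{-1/2}(U+zW)D^{-1/2}=U+zB/\tau-zD^{-1/2}QD^{-1/2}.$$

Relative to the projections $U$ and $\Pi$, the diagonal blocks of $T$ have norms at most $1+O(\delta^2)$ and $1/2+O(\delta)$. The off-diagonal blocks have norm $O(\delta^{3/2})$. Hence $\|T\|\le1+O(1/n)$.

We use the classical identity $\operatorname{perm}(Y)=\psi^{\mathsf T}Y^{\otimes n}\psi$, where $\psi\triangleq(n!)^{-1/2}\sum_{\pi\in\mathcal S_n}e_{\pi(1)}\otimes\dots\otimes e_{\pi(n)}$. It gives $|\operatorname{perm}(U+zW)|\le\|T\|^n\operatorname{perm}(D)$. Since $D=\tau I+(1-\tau)U$,

$$\frac{n^n}{n!}\operatorname{perm}(D)=\sum_{k=0}^n\frac{(n\tau)^k(1-\tau)^{n-k}}{k!}\le\exp\frac{n\tau^2}{1-\tau}=O(1).$$

This proves the claim.

By (8), the function $E(z)\triangleq\exp\sum_{k\le K}c_kz^k$ is also $O(1)$ on this circle. Cauchy's estimate shows that the $k$-th Taylor coefficients of both $F$ and $E$ are $O(e^{-4k})$. For $k\le K$, the coefficient of $E$ is $m_k$, and

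$$\beta_k=1+\frac{k(k-1)}{2n}+\frac{q(k)}{n^2}+O\Big(\frac{k^6}{n^3}\Big)$$

for a fixed polynomial $q$. Therefore

$$F(1)=E(1)+\frac{E''(1)}{2n}+\frac{[q(z\,d/dz)E](1)}{n^2}+O(n^{-3}).$$

Write $c(z)\triangleq\sum_{k\le6}c_kz^k$. Taking logarithms and using (8), we obtain

$$\log F(1)=c(1)+\frac{c''(1)+c'(1)^2}{2n}+(\text{an element of }\mathcal W_4)+O(\delta^5).\tag{9}$$

### C. Terms of weight at most two

Let $\equiv$ denote equality modulo $\mathcal W_3$. Define

$$p_m\triangleq\sum_{i,j}\gamma_{ij}^m,\qquad s\triangleq Q\mathbf 1,\qquad s'\triangleq Q^{\mathsf T}\mathbf 1,\qquad\Lambda\triangleq\|s\|^2+\|s'\|^2.$$

For $m\ge2$ we have $p_m\in\mathcal W_{m-2}$. Direct expansion gives

$$\sum_jB_{ij}^2=s_i-\frac1n,\qquad\sum B_{ij}^3=p_3-\frac{3p_2-2}{n},\qquad\sum B_{ij}^4\equiv\sum B_{ij}^2Q_{ij}\equiv p_4.$$

With $\Lambda_0\triangleq\Lambda-(4p_2-2)/n$, identity (6) becomes

$$4\operatorname{cyc}(B)\equiv\operatorname{tr}\big((BB^{\mathsf T})^2\big)-\Lambda_0+p_4.\tag{10}$$

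Substitute $W=B-Q$ in (7). In a non-vanishing term, every pendant edge must carry $Q$, and each $Q$ raises the weight bound by one. For $k=3$, the only graphs that survive modulo $\mathcal W_3$ are therefore the triple edge and a double edge with one pendant edge. For $k=4$, only the four graphs in (6) survive. We get

$$\begin{aligned}
c_1&=-p_2,\\
c_2&=\tfrac12\Big(\sum W_{ij}^2-\Lambda\Big)=\tfrac12(p_2-1)-p_3+\tfrac12p_4+\frac{p_2}n-\tfrac12\Lambda,\\
c_3&\equiv\tfrac23\sum W_{ij}^3+\sum W_{ij}^2(s_i+s'_j)\equiv\tfrac23p_3-2p_4-\frac{4p_2}n+\frac4{3n}+\Lambda,\\
c_4&\equiv\tfrac32p_4-\tfrac34\Lambda_0+\tfrac14\operatorname{tr}\big((BB^{\mathsf T})^2\big)\equiv\operatorname{cyc}(B)+\tfrac54p_4-\tfrac12\Lambda_0.
\end{aligned}$$

Also $c_5\equiv c_6\equiv0$. Modulo $\mathcal W_1$, the quantity $c''(1)+c'(1)^2$ equals $2c_2+(c_1+2c_2)^2$, and hence $p_2$. Thus the first two terms of (9) add up, modulo $\mathcal W_3$, to

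$$-\frac12-\frac{p_2}2-\frac{p_3}3-\frac{p_4}4+\frac1{3n}-\frac{p_2}{2n}+\operatorname{cyc}(B).$$

The proposition now follows from $p_2=1+\|B\|_F^2$ and the expansions

$$\log\frac{n!}{n^n}=-n+\frac12\log(2\pi n)+\frac1{12n}+O(n^{-3}),$$

$$\sum_{i,j}\log(1-\gamma_{ij})=-n-\sum_{m=2}^6\frac{p_m}m+O(n^{-5}).\qquad∎$$

## Appendix B: Proof of Proposition 2

Let $N\triangleq Mn$, and let $U_M$ be the $M\times M$ matrix with all entries $1/M$. The centered version of $\gamma^\uparrow$ is

$$\tilde B=B\otimes U_M+\Gamma,$$

where $\Gamma$ has the independent centered blocks $\gamma_{ij}(P^{(i,j)}-U_M)$.

For fixed unit vectors $u,w$, Hoeffding's inequality gives

$$\Pr(|u^{\mathsf T}\Gamma w|>t\delta)\le2e^{-t^2n/(2\kappa^2)}.$$

Take a union bound over two $1/4$-nets of the unit sphere, each of size at most $9^N$, and choose $t$ large. It follows that $\gamma^\uparrow$ is $\kappa'$-flat except with probability $e^{-3N}$, for some $\kappa'=\kappa'(\kappa,M)$.

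The exceptional covers contribute exponentially little to all averages below. Indeed, monomials are polynomially bounded, and $R(\gamma^\uparrow)\le e^{2N}$ for large $n$ because $\operatorname{perm}(G^\uparrow)\le1$. Proposition 1 therefore gives

$$\langle R(\gamma^\uparrow)\rangle=e^{h_N}\big(1+\langle Y\rangle+\tfrac12\langle Y^2\rangle+O(\delta^5)\big),\tag{11}$$

where $Y\triangleq-\|\tilde B\|_F^2/(2N)+\operatorname{cyc}(\tilde B)+\rho_1(\tilde B)$.

*Averaging does not lower weights.* Consider a monomial $N^{-j}t_H(\tilde B)$ of weight $w$, with $H$ possibly disconnected. Fix the index in $[M]$ of every vertex, expand $\tilde B$, and apply the moment–cumulant formula to the factors from $\Gamma$.

A joint cumulant of $m$ such factors vanishes unless $m\ge2$ and all of them lie in one block $(i,j)$. In that case it is $\gamma_{ij}^m$ times a constant depending only on $M$ and the fixed indices. Each resulting graph sum thus comes from $H$ by identifying vertices so that the $\Gamma$-edges form bundles. The number of edges is unchanged and the number of components does not grow. By Lemma 2, the average lies in $\mathcal W_w$.

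In particular, $\langle Y\rangle\in\mathcal W_2$, $\langle Y^2\rangle\in\mathcal W_4$, and $\langle\rho_1(\tilde B)\rangle\in\mathcal W_3$.

*The explicit terms.* Since $\|\tilde B\|_F^2=Mp_2-1$,

$$\frac{\|\tilde B\|_F^2}{2N}=\frac{\|B\|_F^2}{2n}+\frac{1-1/M}{2n}.\tag{12}$$

The matrices $B\otimes U_M$ and $\Gamma$ have orthogonal row spaces and orthogonal column spaces. In $\langle\operatorname{tr}((\Gamma\Gamma^{\mathsf T})^2)\rangle$, only block indices with $i=i'$ or $j=j'$ contribute, and each contributes $M-1$ times the product of its $\gamma$-entries. Hence

$$\big\langle\operatorname{tr}\big((\tilde B\tilde B^{\mathsf T})^2\big)\big\rangle=\operatorname{tr}\big((BB^{\mathsf T})^2\big)+(M-1)(\Lambda-p_4).$$

The squared row norms of $\tilde B$ are $s_i-1/N$, each repeated $M$ times, and similarly for the columns. The two subtracted sums in (6) therefore total $M\Lambda-4p_2/n+2/N$. The sum of the fourth powers of the entries is $\equiv Mp_4$. Comparing with (10) gives

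$$\langle\operatorname{cyc}(\tilde B)\rangle\equiv\operatorname{cyc}(B)+\frac{1-1/M}{2n}.$$

The last term cancels the last term of (12) in $\langle Y\rangle$. Taking logarithms in (11) completes the proof. ∎

## Appendix C: Proof of Theorem 1

Below, "const" denotes a deterministic number that does not depend on $n$ and may change from line to line.

Put $r\triangleq X\mathbf 1/n$ and $r'\triangleq X^{\mathsf T}\mathbf 1/n$. By Chebyshev's inequality, $\|r\|^2$ and $\|r'\|^2$ tend to $v$ in probability. Together with Hoeffding's inequality and the net argument of Appendix B, this shows that, with probability tending to one,

$$\|X\|=O(\sqrt n),\quad\|r\|,\|r'\|=O(1),\quad\|r\|_{\max},\|r'\|_{\max}\le\delta\log n,\quad|\mathbf 1^{\mathsf T}r|\le\log n.\tag{13}$$

Deterministic estimates below are made on this event. Expectations are unconditional.

### A. Scaling

**Lemma 3.** *On the event (13), for large $n$, there are a scalar $\lambda=1+o(1)$, vectors $x=\mathbf 1+\xi$ and $y=\mathbf 1+\eta$, and a $\kappa$-flat matrix $\gamma$ with $\kappa=O(1)$, such that*

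$$G_{ij}=\frac{\lambda x_ia_{ij}y_j}{n},\qquad\mathbf 1^{\mathsf T}\xi=\mathbf 1^{\mathsf T}\eta=0,\qquad\|\xi+r\|,\|\eta+r'\|\le n^{-2/5}.$$

*Moreover, $B_0\triangleq\Pi X\Pi/n$ satisfies*

$$\|B-B_0\|=O(n^{-9/10}),\qquad\|B-B_0\|_{\max}+\|B-X/n\|_{\max}=O(n^{-7/5}).\tag{14}$$

*Proof.* Let $\mathcal K$ be the set of triples $(\lambda,x,y)$ with $\lambda\in[1/2,2]$ that satisfy the stated constraints on $\xi,\eta$. This set is non-empty, compact, and convex. On it, $\xi$ and $\eta$ have norm $O(1)$ and entries $O(n^{-2/5})$.

For a point of $\mathcal K$, define $G$ by the displayed formula, and let $\gamma_{ij}$ be the smaller root of $\gamma_{ij}(1-\gamma_{ij})=G_{ij}$. The vectors $s=Q\mathbf 1$ and $s'=Q^{\mathsf T}\mathbf 1$ then have entries $O(1/n)$. Set

$$\hat x_i\triangleq\frac{1-s_i}{(Ay/n)_i},\qquad\hat y_j\triangleq\frac{1-s'_j}{(A^{\mathsf T}x/n)_j}.$$

Since $Ay/n=\mathbf 1+r+X\eta/n$ and $\|X\eta/n\|=O(\delta)$, we have $\|\hat x-\mathbf 1+r\|=O(\delta\log n)$. The analogous bound holds for $\hat y$. The coordinate means $\lambda_x,\lambda_y$ of $\hat x,\hat y$ are therefore $1+O(n^{-1}\log n)$.

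Consequently the continuous map $(\lambda,x,y)\mapsto(\lambda_x,\hat x/\lambda_x,\hat y/\lambda_y)$ sends $\mathcal K$ into itself. It has a fixed point by Brouwer's theorem. At this point,

$$\lambda x_i(Ay/n)_i=1-s_i,\qquad\lambda_yy_j(A^{\mathsf T}x/n)_j=1-s'_j.$$

Summing both families of equations shows that $\lambda_y=\lambda$. Thus $\gamma=G+Q$ is doubly stochastic.

Let $\hat X\triangleq\operatorname{diag}(x)X\operatorname{diag}(y)/n$. Then $\|\hat X-X/n\|=O(n^{-9/10})$ and

$$B=\Pi\gamma\Pi=\lambda\Pi\hat X\Pi+\lambda\xi\eta^{\mathsf T}/n+\Pi Q\Pi.\tag{15}$$

This gives the first bound in (14), and hence flatness. The entrywise bounds follow from the formula for $G$ and from (13). ∎

### B. The remainder

**Lemma 4.** *Let $H$ be connected with $k$ edges. Then $\mathbb E\,t_H(X)$ is a polynomial in $n$ of degree at most $1+\lfloor k/2\rfloor$. The variance of $t_H(X)$ is $O(n^{k+1})$, and it is $O(n^k)$ if $H$ has no bridge.*

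*Proof.* Group the maps $\phi$ by the vertex identifications they make. A map contributes to the mean only if every edge of its image is used at least twice. The image is connected, so it has at most $1+\lfloor k/2\rfloor$ vertices.

A pair of maps contributes to the variance only if the images share an edge and every edge of their union is used at least twice. The union then has at most $k+1$ vertices. Equality requires a tree in which each edge is used exactly twice. A shared edge is then used once by each map, and its preimage is a bridge of $H$. ∎

Expanding the two projections in $B_0$ gives

$$t_H(B_0)=n^{-k}\sum_{\mathcal D}(-1/n)^{|\mathcal D|}\,t_{H^{\mathcal D}}(X).\tag{16}$$

Here $\mathcal D$ ranges over sets of half-edges, and $H^{\mathcal D}$ is obtained by moving each half-edge in $\mathcal D$ to a new vertex. If $H^{\mathcal D}$ has $c$ components, Lemma 4 shows that the corresponding term is

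$$n^{c-|\mathcal D|-k/2}\big(\text{const}+o_P(1)\big).\tag{17}$$

For connected $H$ we have $c\le|\mathcal D|+1$. If $H$ also has no bridge and $\mathcal D\ne\emptyset$, then $c\le|\mathcal D|$.

**Lemma 5.** *Every $\rho\in\mathcal W_3$ satisfies $n^2\rho(B)=\text{const}+o_P(1)$.*

*Proof.* Monomials of weight at least five are $O(\delta^5)$. A monomial of weight three or four has all $k_c\le6$ and $j+\sum_c(\lceil k_c/2\rceil-1)\ge2$. It therefore suffices to prove

$$n^{\lceil k/2\rceil-1}t_H(B)=\text{const}+o_P(1)\tag{18}$$

for connected $H$ with $k\le6$ edges and minimum degree at least two.

*Even $k$.* Equations (16) and (17) prove (18) for $B_0$. Replacing $B_0$ by $B$ one edge at a time, and using (5) and (14), proves it for $B$.

*Odd $k$, no bridge.* The terms of (16) with $\mathcal D\ne\emptyset$ are $O_P(n^{-k/2})$. Lemma 4, applied to the remaining term, proves (18) for $B_0$. The possible graphs are a triple edge, a quintuple edge, a double and a triple edge sharing one vertex, and a 4-cycle with one doubled edge.

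The first three have at most $(k+1)/2$ vertices, so the entrywise bound in (14) allows us to replace $B_0$ by $B$. The last graph sum is the Frobenius inner product of $B\circ B$ and $BB^{\mathsf T}B$. Both matrices have Frobenius norm $O(1/n)$, and both change by $o(1/n)$ under the replacement.

*Odd $k$, with a bridge.* The only such graph is a path with edge multiplicities $2,1,2$. Its sum is $u^{\mathsf T}Bu'$, where $u_i=\sum_jB_{ij}^2$ and $u'_j=\sum_iB_{ij}^2$. By (14) and Hoeffding's inequality, all these entries are $v/n+O(n^{-7/5})$ with probability tending to one. Since $B$ annihilates constant vectors on both sides, the sum is $O(\delta\cdot n\cdot n^{-14/5})=o(n^{-2})$. ∎

### C. The two fluctuating terms

Put $\zeta\triangleq x\circ x-\mathbf 1$ and $\zeta'\triangleq y\circ y-\mathbf 1$. By Lemma 3,

$$\|\zeta+2r\|,\ \|\zeta'+2r'\|=o(1),\qquad\mathbf 1^{\mathsf T}\zeta,\ \mathbf 1^{\mathsf T}\zeta'=v+o_P(1).\tag{19}$$

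**Lemma 6.** *We have*

$$n(\|B\|_F^2-v)=\frac1n\sum_{i,j}(X_{ij}^2-2vX_{ij}-v)+\text{const}+o_P(1).$$

*Proof.* Let $V_{ij}\triangleq a_{ij}^2-(1+v)$, so that $\|V\|=O_P(\sqrt n)$. The quantity $r^{\mathsf T}V\mathbf 1/n$ is a sum of $n$ independent terms, each with mean $\operatorname{Cov}(a,a^2)/n$ and variance $O(n^{-2})$. It therefore converges in probability, as does its column analogue. Expanding $x_i^2y_j^2=(1+\zeta_i)(1+\zeta'_j)$ and using (19) gives

$$\frac1{n^2}\sum_{i,j}a_{ij}^2x_i^2y_j^2=1+v+\frac1n\Big(\frac{\mathbf 1^{\mathsf T}V\mathbf 1}{n}+\text{const}+o_P(1)\Big).$$

Next, $p_2=\sum G_{ij}^2+2\sum G_{ij}^3+O(n^{-2})$, and $n\sum G_{ij}^3\to\mathbb E a^3$ in probability. In particular, $p_2=1+v+o_P(1)$.

The total mass of $G$ gives $\lambda x^{\mathsf T}Ay/n=n-p_2$. Also,

$$\frac{x^{\mathsf T}Ay}{n}=n+\frac{\mathbf 1^{\mathsf T}X\mathbf 1}{n}+\xi^{\mathsf T}r+\eta^{\mathsf T}r'+O(\delta)=n+\frac{\mathbf 1^{\mathsf T}X\mathbf 1}{n}-2v+o_P(1).$$

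Hence $n(\lambda-1)=-\mathbf 1^{\mathsf T}X\mathbf 1/n+\text{const}+o_P(1)$. Substituting into the expression for $p_2$ yields

$$n(p_2-1-v)=\frac1n\mathbf 1^{\mathsf T}\big(V-2(1+v)X\big)\mathbf 1+\text{const}+o_P(1),$$

which is the claim. ∎

**Lemma 7.** *We have $n^2\operatorname{cyc}(B)=n^{-2}\operatorname{cyc}(X)+\text{const}+o_P(1)$.*

*Proof.* Extend $\operatorname{cyc}$ to the four-linear form

$$\frac14\sum_{i\ne i',\,j\ne j'}(Y_1)_{ij}(Y_2)_{i'j}(Y_3)_{i'j'}(Y_4)_{ij'}.$$

By inclusion–exclusion, this is one quarter of the Frobenius inner product of $Y_1$ with

$$Y_4Y_3^{\mathsf T}Y_2-\operatorname{diag}(Y_4Y_3^{\mathsf T})Y_2-Y_4\operatorname{diag}(Y_3^{\mathsf T}Y_2)+Y_2\circ Y_3\circ Y_4,$$

where $\operatorname{diag}$ keeps only the diagonal of a matrix. By symmetry, for each $l$ the form is at most

$$\|Y_l\|_*\prod_{m\ne l}\|Y_m\|\tag{20}$$

in absolute value. We pass from $B$ to $X/n$ in three steps.

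*Removing $Q$.* Recall that $W=B-Q$. By (6) and Lemma 2, $\operatorname{cyc}(B)-\operatorname{cyc}(W)\in\mathcal W_3$, so Lemma 5 applies to this difference. By (15), $W-\lambda\Pi\hat X\Pi=(W-\Pi W\Pi)+\lambda\xi\eta^{\mathsf T}/n$. This matrix has rank at most three and norm $O(1/n)$. Thus (20) gives

$$\operatorname{cyc}(W)=\lambda^4\operatorname{cyc}(\Pi\hat X\Pi)+O(\delta^5).$$

*Removing the projections.* Let $\Delta(Y)\triangleq\operatorname{cyc}(\Pi Y\Pi)-\operatorname{cyc}(Y)$. The linear map $L(Y)\triangleq\Pi Y\Pi-Y$ satisfies $\|L(Y)\|_*\le2\|Y\|$, and each term of the multilinear expansion of $\Delta$ contains $L$. So (20) gives

$$\Delta(\hat X)-\Delta(X/n)=O(\delta^3\|\hat X-X/n\|)=o(n^{-2}).$$

By (6), $\Delta(X/n)$ consists of terms of (16) with $\mathcal D\neq\emptyset$, for bridgeless graphs with four edges. By (17), $n^2\Delta(X/n)=\text{const}+o_P(1)$.

*Removing the scalings.* We have

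$$n^4\operatorname{cyc}(\hat X)=\frac14\sum_{i\ne i',\,j\ne j'}X_{ij}X_{i'j}X_{i'j'}X_{ij'}(1+\zeta_i)(1+\zeta_{i'})(1+\zeta'_j)(1+\zeta'_{j'}).$$

Consider a term of the expansion with $q\ge1$ factors from $\zeta,\zeta'$. It is the inner product of their tensor product with the tensor obtained by summing the $X$-products over the other indices. Distinct 4-cycles give uncorrelated products, so the squared Frobenius norm of this tensor has mean $O(n^4)$. By (19), replacing $\zeta,\zeta'$ by $-2r,-2r'$ changes the term by $o_P(n^2)$.

After this replacement, the term is a constant times $n^{-q}$ times a sum over 4-cycles with $q$ additional edges attached. In its second moment, every edge must be used at least twice, so there are at most $4+q$ distinct edges. Every component contains a cycle, so there are also at most $4+q$ vertices. The second moment is thus $O(n^{4-q})$, and the term is $o_P(n^2)$.

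Hence $n^2\operatorname{cyc}(\hat X)=n^{-2}\operatorname{cyc}(X)+o_P(1)$. This quantity is bounded in probability, so the factor $\lambda^4=1+o(1)$ can be dropped. ∎

### D. The limit law

Lemma 1, Proposition 2, and Lemmas 3 and 5–7 give the expansion in Theorem 1. It remains to find the limit of $Z_n$, for which we use the standard moment argument for centered subgraph counts.

The variable $Z_n$ is a sum over *objects*, namely the edges and the 4-cycles of $K_{n,n}$. An object with $m$ vertices has normalization $n^{-m/2}$. A tuple of objects contributes to $\mathbb EZ_n^p$ only if each of its edges, and hence each of its vertices, belongs to at least two objects. The tuples in which some vertex belongs to three or more objects contribute $o(1)$ in total.

If each vertex belongs to exactly two objects, then two objects that share an edge must also share all adjacent edges, and so they coincide. The remaining tuples are therefore vertex-disjoint pairs of identical objects. The total contribution of one pair tends to

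$$\lim_{n\to\infty}\frac{\binom n2^2v^4}{n^4}+\frac14\operatorname{Var}(X_{11}^2-2vX_{11})=\sigma^2.$$

Thus the odd moments tend to $0$, and $\mathbb EZ_n^p\to(p-1)!!\,\sigma^p$ for even $p$. This proves Theorem 1. ∎

The same argument shows that the moments of $\operatorname{cyc}(X)/n^2$ tend to those of $\mathcal N(0,v^4/4)$.

## Appendix D: Proof of Theorem 2

*Item 1.* The event $\varepsilon_n\le t/n^2$ confines $n^2\log\text{①}$ to a deterministic interval of length $2t+o(1)$. After centering, the distribution function of this variable converges uniformly to that of $\mathcal N(0,\sigma^2)$. Among intervals of a given length, the centered one has the largest Gaussian mass, which gives the bound. It is attained by

$$\alpha_n=\exp\Big(h_n-\frac v{2n}+\frac{b_1}{n^2}\Big).$$

For $\operatorname{perm}_{{\rm B},M}$, Theorem 1 gives the fluctuating term $(1-1/M)Z_n/n^2$, and the same argument applies.

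*Item 2.* Let $A'$ be a uniformly random rearrangement of the entries of $A$, with centered version $X'$. The matrices $A$ and $A'$ have the same law, the same value of $\alpha_n$, and the same second summand in $Z_n$. By Theorem 1, their values of $n^2\log\text{①}$ differ by $T_n+o_P(1)$, where

$$T_n\triangleq n^{-2}\big(\operatorname{cyc}(X)-\operatorname{cyc}(X')\big).$$

The expected number of 4-cycles that the rearrangement maps to 4-cycles is $\binom n2^4/\binom{n^2}4=O(1)$. Hence $\mathbb ET_n^2\to v^4/2$. Also,

$$\mathbb ET_n^4\le16\,\mathbb E\big(\operatorname{cyc}(X)/n^2\big)^4\to3v^8.$$

The Paley–Zygmund inequality gives $\Pr(T_n^2>\frac12\mathbb ET_n^2)\ge1/48-o(1)$. On this event, $|T_n|\ge(1/2-o(1))v^2$.

If both matrices have $\varepsilon_n\le v^2/(5n^2)$, their values of $n^2\log\text{①}$ differ by at most $(2/5+o(1))v^2$. Therefore

$$2\Pr\big(\varepsilon_n>v^2/(5n^2)\big)\ge1/48-o(1),$$

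which proves the claim. ∎
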